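# The Oracle Complexity of Deepest Benders Cuts with Adaptive Norms for Continuous Master Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deepest Benders cut is determined by a point and a norm. We ask how few such cuts solve a continuous master problem in $n$ variables to accuracy $\varepsilon\le n^{-2}$ when the value function is Lipschitz and every point and norm may be chosen adaptively. The answer depends on the number $b$ of bits available to describe a point and a norm. For large $n$, if $b\ge(n\ln(1/\varepsilon))^6$ and $\ln b\cdot\ln^2(1/\varepsilon)\le n$, the worst-case number of cuts needed by randomized algorithms is
$$\Theta\Big(\sqrt{n/\ln b}\;\ln(1/\varepsilon)\Big).$$
Classical Benders cuts need $\Theta(n\ln(1/\varepsilon))$. Our upper bound uses polyhedral norms built from random points of the master set. Our lower bound holds for every family of $2^b$ point–norm pairs, on a master polytope with $O(b)$ inequalities that depends on the family. It requires no smoothness of the norms, so it covers reweighted $\ell_1$- and $\ell_\infty$-deepest cuts. Only cuts are counted, not the work needed to compute them.

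## 1. Introduction

The decomposition method of Benders (1962) replaces a large optimization problem by a master problem, which learns about the remaining variables through cuts generated by a subproblem. Many valid cuts are usually available, and the choice among them often decides whether the method is practical.

Magnanti and Wong (1981) proposed selecting Pareto-optimal cuts. Fischetti et al. (2010) recast selection as the choice of a normalization, and Conforti and Wolsey (2019) and Brandenberg and Stursberg (2021) identified normalizations that expose facets. Hosseini and Turner (2021) introduced *deepest cuts*, which lie as far as possible from a given point in a given norm. They showed that finding such a cut is dual to projecting the point onto the epigraph of the value function. In their experiments, deepest cuts substantially reduced the number of cuts, by an amount that depended on the norm. Their work leaves open how much a well-chosen norm can save.

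Related oracle models give partial information. With classical cuts, which are subgradients at chosen points, accuracy $\varepsilon$ on a box takes $\Theta(n\ln(1/\varepsilon))$ calls, even with randomization (Nemirovski and Yudin 1983, Braun et al. 2017). Tran-Dinh et al. (2018) use $O(\sqrt\nu\ln(\nu/\varepsilon))$ proximal steps in the changing Euclidean norms of a barrier with parameter $\nu$, and every convex body has a barrier with $\nu=O(n)$. Alshahrani (2026) studies changing Euclidean norms for outer approximation in vector optimization. The lower bounds for proximal and ball oracles of Woodworth and Srebro (2016), Carmon et al. (2020) and Adil et al. (2024) keep the norm fixed.

This paper differs from that work in three ways: (i) the norms are arbitrary and may change at every iteration; (ii) the lower bound holds for randomized algorithms that receive exact answers; and (iii) the upper bound improves on the interior-point rate $\sqrt n\ln(1/\varepsilon)$ and matches the lower bound over a wide range.

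Sections 1.1 and 1.2 give the model and the main theorem. Section 2 presents the algorithm, Section 3 develops the lower bound, and Section 4 concludes. All proofs are in the Appendix.

### 1.1. Benders Decomposition and Deepest Cuts

After the subproblem variables are projected out, the problem is
$$\min\{Q(y):y\in Y\}.\tag{1}$$
We take the master set $Y\subseteq[-1,1]^n$ to be a known convex body, as in the root relaxation of branch-and-Benders-cut. The value function $Q:\mathbb R^n\to\mathbb R$ is convex and unknown. It is scaled so that
$$|Q(0)|\le1,\qquad |Q(y)-Q(y')|\le\|y-y'\|_\infty.\tag{2}$$
Linear subproblems give piecewise linear $Q$, and every convex piecewise linear $Q$ arises from one. We write $\mathcal E=\{(y,\eta):\eta\ge Q(y)\}$ and identify a cut $\eta\ge L(y)$ with its affine function $L\le Q$.

**Definition 1 (Query and answer).** A *query* is a point $z\in\mathbb R^{n+1}$ together with a norm on $\mathbb R^{n+1}$. If $z\notin\mathcal E$, an *answer* is a cut $L\le Q$ and a point $(x,\eta)\in\mathcal E$ that is nearest to $z$ among all points of the epigraph of $L$. If $z\in\mathcal E$, the answer is $(x,\eta)=z$, with no cut.

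Thus $L$ is a deepest cut and $(x,\eta)$ is a projection of $z$ onto $\mathcal E$, with $\eta=L(x)=Q(x)$ when $z\notin\mathcal E$. In the terminology of Hosseini and Turner, the $\ell_q$-norm gives an $\ell_p$-deepest cut, where $1/p+1/q=1$. The definition has the following consequence:
$$\text{an answer for }Q\text{ is also an answer for }Q'\text{ whenever }Q'(x)\le\eta\text{ and }L\le Q'.\tag{3}$$

### 1.2. A Query Model for Norm Selection

Some limit on the norms is necessary. If a norm may encode all of $Y$, one query solves (1) (see Remark 2), and nothing has been decomposed. We therefore fix a family $\mathcal F$ of at most $2^b$ queries. Examples are all weighted $\ell_p$-queries at a given precision, or all queries described by a program of length $b$.

An algorithm knows $Y$, chooses queries from $\mathcal F$ adaptively, and sees their exact answers. It may use randomness and unlimited computation. It *solves* (1) if, for every $Q$ under consideration, it returns with probability at least $2/3$ a point $y\in Y$ with $Q(y)\le\min_YQ+\varepsilon$. If a query has several answers, the oracle may choose any of them, based on the instance and the queries so far.

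**Theorem 1.** *There are absolute constants $c,C,n_0>0$ such that the following holds for $n\ge n_0$, $0<\varepsilon\le n^{-2}$ and integers $b$ with $n\le b\le e^{cn}$.*

*(a) Suppose $b\ge(n\ln(1/\varepsilon))^6$. There is a family of at most $2^b$ queries with polyhedral norms such that, for every convex body $Y\subseteq[-1,1]^n$, a randomized algorithm solves (1) for all convex $Q$ satisfying (2) with at most*
$$C\sqrt{n/\ln b}\;\ln(1/\varepsilon)\quad\text{queries}.$$

*(b) For every family of at most $2^b$ queries, there is a full-dimensional polytope $Y$, cut out of $[-1,1]^n$ by at most $401b$ inequalities, with the following property. Every randomized algorithm that solves (1) for all convex piecewise linear $Q$ satisfying (2) needs, in the worst case, at least*
$$c\,\min\Big\{n/\ln b,\ \sqrt{n/\ln b}\;\ln(1/\varepsilon)\Big\}\quad\text{queries}.$$

When both parts apply, they match if $\ln b\cdot\ln^2(1/\varepsilon)\le n$. For example, if $b=n^d$ with fixed $d\ge9$ and $\varepsilon\le n^{-2}$ is inverse polynomial, the complexity is $\Theta(\sqrt{n/\ln n}\,\ln(1/\varepsilon))$.

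**Remark 1.** The oracle returns the cut and the projection, but not the subproblem data or its dual multipliers. The query point need not be a master optimum. Part (b) therefore also covers stabilization rules that move the separation point, provided their queries lie in $\mathcal F$.

## 2. An Annealed Deepest-Cut Algorithm

The algorithm maintains one aggregated cut and samples the part of $Y$ where that cut is low. Its sampling distribution is the one used in simulated annealing (Kalai and Vempala 2006) and in the entropic barrier (Bubeck and Eldan 2015, Abernethy and Hazan 2016). Here the samples define a norm, and the resulting deepest cut improves the aggregated cut.

### 2.1. Polyhedral Norms from Samples

Call an affine function $L$ *admissible* if it is 1-Lipschitz in $\|\cdot\|_\infty$ and $-5\le L\le Q$ on $[-1,1]^n$. The admissible functions form a convex set, which contains the constant $-2$.

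Let $L$ be admissible, let $S\subseteq Y$ be finite and nonempty, and let $\Lambda\ge100$ be an integer. For $s\in S$, put $a_s=(s,L(s)+\Lambda)$, and obtain $\tilde a_s$ by rounding each coordinate to a nearest multiple of $1/\Lambda$. Consider the query with
$$z=(0,-\Lambda),\qquad\text{unit ball }\ \mathcal B=\operatorname{conv}\{\pm\tilde a_s:s\in S\}+\Lambda^{-1}[-1,1]^{n+1}.\tag{4}$$

**Proposition 1.** *From any answer to (4), one obtains a point $y\in\operatorname{conv}S$ and an admissible $L'$ such that*
$$Q(y)-L(y)\le\min_{s\in S}\big(L'(s)-L(s)\big)+C_0/\Lambda,$$
*where $C_0$ is an absolute constant.*

So one deepest cut nearly minimizes $Q-L$ over $\operatorname{conv}S$ and certifies the result.

**Remark 2.** If $Y$ is a polytope, take $S$ to be its vertex set, $L\equiv-2$ and $\Lambda\ge C_0/\varepsilon$. This solves (1) with a single query, whose description may be very long.

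### 2.2. A Potential Function for Cuts

For $t>0$ and admissible $L$, let $\mu_{t,L}$ be the distribution on $Y$ with density proportional to $e^{-tL}$. Define
$$Z(t,L)=\ln\int_Ye^{-tL(y)}\,dy,\qquad G(t,L)=Z(t,L)-\inf_{L^*\text{ admissible}}Z(t,L^*).$$
The gap $G\ge0$ measures how far $L$ is from the best cut for the parameter $t$. Raising $t$ by a factor $1+\delta$ at most doubles this gap, up to a term quadratic in $\delta$.

**Proposition 2.** *For $0<\delta\le1/2$, we have $G((1+\delta)t,L)\le2G(t,L)+2n\delta^2$.*

A cut that exceeds $L$ on almost all of the mass lowers the gap.

**Proposition 3.** *Let $k\ge3$ and let $L,L'$ be admissible. If $\mu_{t,L}\{y:t(L'(y)-L(y))<k\}\le e^{-k}$, then some convex combination $L''$ of $L$ and $L'$ satisfies $G(t,L'')\le G(t,L)-k/4$.*

### 2.3. The Algorithm

Set
$$k=\tfrac15\ln b,\qquad N=\lceil e^{3k}\rceil,\qquad\delta=\tfrac12\sqrt{k/n},\qquad\Lambda=100+\lceil18C_0n/\varepsilon\rceil.$$

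**Algorithm 1 (Annealed deepest cuts).** Start with $t=1$ and $L\equiv-2$, and repeat:

1. **Sampling.** Draw a set $S$ of $N$ independent points from $\mu_{t,L}$.
2. **Cut generation.** Ask query (4), obtain $y$ and $L'$, and set $v=\min_S(L'-L)$.
3. **Aggregation.** If $tv\ge k$, replace $L$ by a minimizer of $Z(t,\cdot)$ on the segment $[L,L']$, and return to Step 1.
4. **Cooling.** If $t\ge12n/\varepsilon$, stop and output $y$. Otherwise replace $t$ by $(1+\delta)t$.

We show that, with high probability, each value of $t$ uses at most 53 queries and the output satisfies $Q(y)\le\min_YL+\varepsilon$. Thus the final aggregated cut alone certifies the accuracy.

## 3. A Lower Bound for Every Family of Norms

The hard value function is a maximum of pieces that must be discovered in order, as in Nemirovski (1994). Each piece can be lowered in two ways. One is compatible with $Y$. The other, a *decoy*, leaves $Y$ and hides all later pieces. A query has too few bits to tell the two apart, so it selects the decoy with constant probability.

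To stop an algorithm from guessing later pieces, we adapt the wall function of Bubeck et al. (2019). Guesses still succeed occasionally, and Section 3.4 accounts for them.

### 3.1. The Master Set

Write $|\cdot|$ for the Euclidean norm, and set
$$m=\lceil8\ln(802b)\rceil,\quad R=\Big\lfloor\frac n{m+1}\Big\rfloor,\quad J=2\Big\lceil\frac{400b}R\Big\rceil,\quad\kappa=\frac{200}{\sqrt R},\quad\gamma=12\kappa,$$
$$M=\min\Big\{\Big\lfloor\frac R{100}\Big\rfloor,\ \Big\lfloor\frac1{4\gamma}\ln\frac1{36n\varepsilon}\Big\rfloor\Big\}.$$
We take $c$ small and $n_0$ large enough that $\gamma\le1/2$ and $M\ge100$. Note that $R=\Theta(n/\ln b)$ and $M=\Theta(\min\{R,\sqrt R\ln(1/\varepsilon)\})$.

Choose unit vectors $c_1,\dots,c_J\in\{\pm m^{-1/2}\}^m$ with pairwise inner products at most $1/2$. A greedy choice works: by Hoeffding's inequality each vector excludes at most a fraction $e^{-m/8}$ of the candidates, and $J\le802b\le e^{m/8}$.

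Select $R$ disjoint blocks of $m+1$ coordinates. An *index* $i$ consists of a block and one of the $J$ vectors, denoted $c(i)$. There are $I=RJ$ indices, and $800b\le I\le802b$.

If $y$ has coordinates $(v,v_0)$ in the block of $i$, define
$$\varphi_i(y)=\tfrac13\big(2c(i)^\top v-v_0\big).$$
Let $w_i$ equal $\frac12(c(i),1)$ on that block and zero elsewhere. Both $\varphi_i$ and $w_i$ have Euclidean norm at most 1. Moreover,
$$\varphi_i(w_i)=\tfrac16,\qquad\varphi_i(w_j)\le0\quad(i\ne j),\tag{5}$$
and $\varphi_i(w_j)=0$ when the blocks differ.

Pair up the indices within each block. A *labeling* declares one index of each pair *good* and the other *bad*. It defines
$$Y=\{y\in[-1,1]^n:\varphi_i(y)\le0\text{ for all bad }i\}.$$
This uses $I/2\le401b$ inequalities. The set is full-dimensional, since taking $(v,v_0)=(0,\frac12)$ in every block satisfies them all strictly.

### 3.2. The Value Function

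An instance is given by $M$ *levels* $(j_r,i_r)$, $r=1,\dots,M$. All these indices are drawn independently, with $j_r$ uniform among the good indices and $i_r$ uniform among the bad ones. In particular, their blocks are independent and uniform.

Level $r$ is *proper* if its two blocks differ from each other and from all blocks of earlier levels. Let $F_r$ be the coordinate subspace of the blocks not used by levels $1,\dots,r$, and let $y_{F_r}$ be the projection of $y$ onto it. For a vector $g$, let $|g|_r$ be the sum of its Euclidean norms on the blocks of $j_r$ and $i_r$. A primed sum $\sum'$ runs over proper levels only.

Put $\omega_r=(1-\gamma)^r$. For proper $r$ and $r\le s\le M$, define
$$K_r^s=\Big\{g\in F_r:\ |g|\le1,\ \ \sum\nolimits'_{r<p\le u}|g|_p\le\kappa(u-r)\ \text{ for all }r<u\le s\Big\},$$
$$f_r^s(y)=\omega_r\Big(\max_{g\in K_r^s}g^\top y-\varphi_{j_r}(y)-\varphi_{i_r}(y)\Big)-2\sum\nolimits'_{p<r}\omega_p\varphi_{i_p}(y),$$
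$$Q_s(y)=\frac1n\max\{f_r^s(y):r\le s\text{ proper}\}.$$
The value function is $Q=Q_M$. If no level is proper, we set $Q=0$. The maximum over $K_r^s$ is the wall: it is large in most directions, but small along the hidden solution.

**Proposition 4.** *The function $Q$ is convex and satisfies (2). If some level is proper, then $\min_YQ\le-3\varepsilon$.*

### 3.3. Surrogate Answers

We call $Q_s$ the *surrogate* at a proper level $s$. It depends only on levels $1,\dots,s$, and its definition makes sense for any sequence of index pairs, without a labeling. It has two symmetries:

- It is unchanged when $j_s$ and $i_s$ are exchanged.
- It is invariant under orthogonal transformations of $F_s$.

For every possible surrogate and every query in $\mathcal F$, fix one *canonical answer* before the labeling is chosen.

Let $x$ be the point of such an answer and $g$ the slope of its cut, with $g=0$ if there is no cut. The vectors $x_{F_s}$ and $g_{F_s}$ lie on a common line. Indeed, when there is a cut, $g$ is a subgradient at $x$, so the second symmetry gives $g_{F_s}^\top x_{F_s}\ge|g_{F_s}||x_{F_s}|$. Fix a unit vector $e\in F_s$ whose span contains both vectors, and call it the *direction* of the answer.

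We say that a unit vector $e\in F_s$ *passes the test at $s$* if
$$\sum_{s<r\le u}|e|_r\le\kappa(u-s)\qquad\text{for all }s<u\le M.\tag{6}$$

**Proposition 5.** *Let $s$ be proper, and let $e$ pass the test at $s$.*

*(i) If a canonical answer for $Q_s$ has direction $e$ and satisfies $\varphi_{j_s}(x)\le\varphi_{i_s}(x)$, then it is also an answer for $Q$.*

*(ii) If $\hat y\in Y$, $\hat y_{F_s}\in\operatorname{span}(e)$ and $\varphi_{j_s}(\hat y)\le|\hat y_{F_s}|$, then $Q(\hat y)\ge0$.*

The inequality in (i) says that the answer uses the decoy at least as much as the good index. The first symmetry makes this happen often, for every query.

**Proposition 6.** *All but a fraction $e^{-b}$ of the labelings have the following property. For every $s\le M$, every choice of levels $1,\dots,s-1$, and every query in $\mathcal F$, with probability at least $0.35$ over level $s$, that level is proper and the canonical answer for $Q_s$ satisfies $\varphi_{j_s}(x)\le\varphi_{i_s}(x)$.*

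We fix such a labeling, and hence $Y$.

### 3.4. Simulation with Rollbacks

Test (6) concerns future levels, so an algorithm that receives a surrogate answer learns something about them. Failures of the test are too frequent to exclude by a union bound. We avoid conditioning on the tests by assuming that each one will pass, and rolling the algorithm back when one fails.

Fix the random seed of an algorithm that makes $q$ queries. Extend it arbitrarily so that, on any sequence of answers, it asks exactly $q$ queries from $\mathcal F$ and outputs a point of $Y$. We maintain a stack of entries $(s,e)$, initially empty. The lowest $q$ entries also carry answers.

**Procedure 2 (Simulation with rollbacks).** For $u=1,\dots,M$:

1. **Replay.** Feed the answers on the stack to the algorithm. It produces either its next query or its output $\hat y$. Then reveal level $u$.
2. **Push.** If level $u$ is proper, proceed as follows.
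   - For a query, take its canonical answer for $Q_u$, with direction $e$. If $\varphi_{j_u}(x)\le\varphi_{i_u}(x)$, push $(u,e)$ with this answer.
   - For an output, choose a unit $e\in F_u$ whose span contains $\hat y_{F_u}$. If $\varphi_{j_u}(\hat y)\le|\hat y_{F_u}|$, push $(u,e)$.
3. **Rollback.** If some entry $(s,e)$ violates the inequality in (6) for the current $u$, delete the lowest such entry and all entries above it.

Every decision uses only levels already revealed, and every entry of the final stack passes its test. Rollbacks are controlled by the following variant of the theorem of Hsu and Robbins (1947).

**Proposition 7.** *Let $X_1,X_2,\dots\ge0$ be independent and identically distributed with $\mathbb EX_1^2\le1$. Let $D$ be the least $l$ with $X_1+\dots+X_l>100l$, and let $D=0$ if there is none. Then $\mathbb ED\le1/1000$.*

**Proposition 8.** *With probability at least $4/5$ over the levels, the final stack has at least $M/8$ entries.*

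If $q+1\le M/8$, such a stack records a valid run whose output is not $\varepsilon$-optimal. This leads to Theorem 1(b).

### 3.5. Norms with Real Parameters

For the three norms tested by Hosseini and Turner, finite precision is not needed if the value function may be any convex function.

**Corollary 1.** *Fix $d\ge2$. Allow all real query points and all norms $\|A\,\cdot\|_p$, where $p\in\{1,2,\infty\}$ and $A$ is a real injective matrix with at most $n^d$ rows. For large $n$ and $0<\varepsilon\le n^{-2}$, there is a polytope $Y$ with $n^{O_d(1)}$ inequalities on which every randomized algorithm that solves (1) for all convex $Q$ satisfying (2) needs*
$$\Omega_d\big(\min\{n/\ln n,\ \sqrt{n/\ln n}\,\ln(1/\varepsilon)\}\big)\quad\text{queries}.$$

## 4. Conclusions

For continuous master problems, and in the range where our bounds match, the best choice of norms saves a factor of order $\sqrt{n\ln b}$ in the worst-case number of cuts compared with classical cuts. Norms built from samples of the master set attain this saving, and no family of the same size does better. In particular, at inverse polynomial accuracy, norms of polynomial description length cannot improve the exponent $1/2$ familiar from interior-point methods.

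Several questions remain open. Our bounds do not match when $\ln(1/\varepsilon)$ is much larger than $\sqrt{n/\ln b}$. The hard polytope depends on the query family, so the lower bound says nothing about simple master sets such as a box. We also do not bound the number of cuts needed after branching on integer variables.

## References

Abernethy J, Hazan E (2016) Faster convex optimization: Simulated annealing with an efficient universal barrier. *ICML*.

Adil D, Bullins B, Jambulapati A, Sidford A (2024) Convex optimization with $p$-norm oracles. arXiv:2410.24158.

Alshahrani M (2026) Adaptive metrics for norm-minimization-based outer approximation in convex vector optimization. arXiv:2605.14320.

Basu S, Pollack R, Roy M-F (2006) *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Benders JF (1962) Partitioning procedures for solving mixed-variables programming problems. *Numer. Math.* 4.

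Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK (1989) Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.

Brandenberg R, Stursberg P (2021) Refined cut selection for Benders decomposition: Applied to network capacity expansion problems. *Math. Methods Oper. Res.* 94.

Braun G, Guzmán C, Pokutta S (2017) Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inform. Theory* 63.

Bubeck S, Eldan R (2015) The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*.

Bubeck S, Jiang Q, Lee YT, Li Y, Sidford A (2019) Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.

Carmon Y, Jambulapati A, Jiang Q, Jin Y, Lee YT, Sidford A, Tian K (2020) Acceleration with a ball optimization oracle. *NeurIPS*.

Conforti M, Wolsey LA (2019) "Facet" separation with one linear program. *Math. Program.* 178.

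Fischetti M, Salvagnin D, Zanette A (2010) A note on the selection of Benders' cuts. *Math. Program.* 124.

Hosseini M, Turner JG (2021) Deepest cuts for Benders decomposition. arXiv:2110.08448.

Hsu PL, Robbins H (1947) Complete convergence and the law of large numbers. *Proc. Natl. Acad. Sci. USA* 33.

Kalai AT, Vempala S (2006) Simulated annealing for convex optimization. *Math. Oper. Res.* 31.

Magnanti TL, Wong RT (1981) Accelerating Benders decomposition: Algorithmic enhancement and model selection criteria. *Oper. Res.* 29.

McDiarmid C (1989) On the method of bounded differences. *Surveys in Combinatorics*.

Nemirovski A (1994) On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10.

Nemirovski A, Yudin D (1983) *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

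Tran-Dinh Q, Kyrillidis A, Cevher V (2018) A single-phase, proximal path-following framework. *Math. Oper. Res.* 43.

Woodworth B, Srebro N (2016) Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

## Appendix. Proofs of Statements

### A.1. Proof of Proposition 1

By construction,
$$\operatorname{conv}\{\pm a_s\}\subseteq\mathcal B\subseteq\operatorname{conv}\{\pm a_s\}+2\Lambda^{-1}[-1,1]^{n+1}.$$
Since $Q(0)\ge-1$, we have $z\notin\mathcal E$. Let $(x,\eta)$ and $L'$ be the answer, and let $\theta$ be the distance from $z$ to $\mathcal E$.

For $\theta'=1+8/\Lambda\le1.08$ and $s\in S$, the point $z+\theta'a_s=(\theta's,\ \theta'L(s)+8)$ lies in $\mathcal E$, because $\theta'L(s)+8\ge2.6\ge Q(\theta's)$. Hence $\theta\le1+8/\Lambda$.

We can write
$$(x,\eta)=z+\theta\big[(1-\lambda)(y,L(y)+\Lambda)-\lambda(y',L(y')+\Lambda)+\xi\big]\tag{7}$$
with $y,y'\in\operatorname{conv}S$, $\lambda\in[0,1]$ and $\|\xi\|_\infty\le2/\Lambda$. Thus $\|x\|_\infty\le3/2$ and $\eta=Q(x)\ge-5/2$. As an affine minorant of $Q$ on $\mathbb R^n$, the cut $L'$ is 1-Lipschitz. It is tight at $x$, so it is at least $-5$ on the box and is admissible.

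The last coordinate of (7) gives $\theta(1-2\lambda)\ge1-8/\Lambda$. Together with $\theta\le1+8/\Lambda$, this shows that $|\theta-1|$ and $\lambda$ are $O(1/\Lambda)$. Therefore $\|x-y\|_\infty=O(1/\Lambda)$, and
$$Q(y)\le\eta+O(1/\Lambda)\le L(y)+(\theta-1)\Lambda+O(1/\Lambda).$$

The open ball of radius $\theta$ about $z$ misses the epigraph of $L'$. Hence $z+\theta a_s$ lies on or below the graph of $L'$, that is, $L'(\theta s)\ge\theta L(s)+(\theta-1)\Lambda$. It follows that
$$L'(s)-L(s)\ge(\theta-1)\Lambda-O(1/\Lambda)\qquad(s\in S).$$
The last two displays give the claim. ∎

### A.2. Proof of Proposition 2

Let $Z^*(t)=\inf_LZ(t,L)$. It is finite because admissible functions are at most 2 on $Y$. If $t=(t_1+t_2)/2$ and $L=(t_1L_1+t_2L_2)/(t_1+t_2)$, the Cauchy–Schwarz inequality gives $2Z(t,L)\le Z(t_1,L_1)+Z(t_2,L_2)$. Hence $Z^*$ is midpoint convex.

For fixed $L$,
$$t^ne^{Z(t,L)}=\int_{tY}e^{-tL(w/t)}\,dw.$$
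The exponent is linear in $(w,t)$, and the set $\{(w,t):t>0,\ w\in tY\}$ is convex. Marginals of log-concave functions are log-concave (Prékopa 1973), so $Z(t,L)+n\ln t$ is concave in $t$.

Consequently, $G(t,L)+n\ln t$ is midpoint concave, and
$$G((1+\delta)t,L)+G((1-\delta)t,L)+n\ln(1-\delta^2)\le2G(t,L).$$
Now use $G\ge0$ and $-\ln(1-\delta^2)\le2\delta^2$. ∎

### A.3. Proof of Proposition 3

Let $X=t(L'(y)-L(y))$ with $y\sim\mu_{t,L}$. For $L''=(1-\lambda)L+\lambda L'$,
$$G(t,L'')-G(t,L)=\ln\mathbb Ee^{-\lambda X}.$$
If $X$ is constant, then $X\ge k$ and $\lambda=1$ suffices.

Otherwise the distribution function $H$ of $X$ is continuous and, by Prékopa's theorem, log-concave. Choose $a\ge k$ with $H(a)=e^{-k}$. Let $\sigma$ be a supergradient of $\ln H$ at $a$; it is positive because $H$ eventually reaches 1. Then $H(x)\le e^{-k+\sigma(x-a)}$ for all $x$.

Thus $X$ stochastically dominates $a+(k-\xi)/\sigma$, where $\xi$ is a standard exponential variable. For $\lambda=\min\{1,\sigma/2\}$,
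$$\mathbb Ee^{-\lambda X}\le\frac{e^{-\lambda a-\lambda k/\sigma}}{1-\lambda/\sigma}\le2e^{-k/2}\le e^{-k/4}.\qquad∎$$

### A.4. Proof of Theorem 1(a)

For large $n$ we have $3\le k\le n$ and $e^k\ge(n\ln(1/\varepsilon))^{6/5}$. A query (4) is specified by $O(Nn\ln\Lambda)=O(b^{3/5+1/6})\le b$ bits, in a format independent of $Y$. Throughout the algorithm $t\le18n/\varepsilon$, so Proposition 1 gives
$$Q(y)-L(y)\le v+1/t.\tag{8}$$

Condition on the state $(t,L)$ at the start of an iteration, and write $\mu=\mu_{t,L}$. Each of the following three statements fails with probability at most $e^{-k}$.

*(E1) Every open half-space of $\mu$-mass greater than $e^{-k}$ contains a sample.* By the net theorem of Blumer et al. (1989), $O(\alpha^{-1}(n\ln\alpha^{-1}+\ln\beta^{-1}))$ independent samples meet all half-spaces of mass greater than $\alpha$ with probability at least $1-\beta$. For $\alpha=\beta=e^{-k}$, this number is $O(nke^k)\le N$.

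*(E2) If $G(t,L)>6k$, then $tv\ge k$.* Before sampling, fix an admissible $L^*$ with $\mathbb E_\mu e^{-t(L^*-L)}<e^{-6k}$. By Markov's inequality, some sample has $t(L^*-L)\le k+1$ with probability at most $Ne^{1-5k}\le e^{-k}$. Otherwise $t(L^*-L)>k+1$ on $\operatorname{conv}S$. Then $Q(y)\ge L^*(y)$ and (8) give $tv>k$.

*(E3) Every sample satisfies $t(L-\min_YL)\le10n$.* Shrinking $Y$ by the factor $1/2$ toward a minimizer of $L$ shows that $\mathbb E_\mu e^{t(L-\min_YL)/2}\le2^n$. The failure probability is therefore at most $N2^ne^{-5n}\le e^{-k}$.

Suppose these statements hold in every iteration. Initially $G\le4$. Whenever Step 4 is reached, (E2) gives $G\le6k$, so Proposition 2 gives $G\le13k$ at the next value of $t$.

In an aggregation step, the set $\{t(L'-L)<k\}$ contains no sample. By (E1) and Proposition 3, the step lowers $G$ by at least $k/4$. Each value of $t$ therefore uses at most $52+1$ queries. The total is at most
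$$q=53\Big(2+3\sqrt{n/k}\,\ln(12n/\varepsilon)\Big)=O\Big(\sqrt{n/\ln b}\,\ln(1/\varepsilon)\Big).$$

At termination $tv<k$, so (8) and (E3) yield
$$Q(y)\le\min_YL+\frac{10n+k+1}t\le\min_YL+\varepsilon\le\min_YQ+\varepsilon.$$
We stop the algorithm after $q$ queries in any case. It fails with probability at most $3qe^{-k}$, which is less than $1/3$ for large $n$. ∎

### A.5. Proof of Proposition 4

We first record a consequence of summation by parts. Suppose numbers $\alpha_r\ge0$ satisfy $\sum_{s<r\le u}\alpha_r\le\kappa(u-s)$ for all $s<u\le M$. Since $\omega_r$ is decreasing, for every such $u$,
$$\sum_{s<r\le u}\omega_r\alpha_r\le\kappa\sum_{s<r\le u}\omega_r\le\frac\kappa\gamma(\omega_s-\omega_u)=\frac{\omega_s-\omega_u}{12}.\tag{9}$$

Each $f_r^M$ is convex, vanishes at 0, and has Euclidean Lipschitz constant at most $3+2/\gamma\le\sqrt n$. This gives (2).

Let $y^*=\sum'_r\omega_rw_{j_r}$. The blocks of proper levels are all distinct. By (5), $y^*\in Y$, and for each proper $r$ we have $\varphi_{j_r}(y^*)=\omega_r/6$ and $\varphi_{i_r}(y^*)=0$.

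For $g\in K_r^M$, inequality (9) gives $g^\top y^*\le\sum'_{p>r}\omega_p|g|_p\le\omega_r/12$. Hence $f_r^M(y^*)\le-\omega_r^2/12$. Finally, $\omega_M^2\ge e^{-4\gamma M}\ge36n\varepsilon$, so $Q(y^*)\le-3\varepsilon$. ∎

### A.6. Proof of Proposition 5

Let $P$ be the orthogonal projection onto $F_s^\perp+\operatorname{span}(e)$. We claim that
$$Q(y)\ge Q_s(Py)\qquad\text{for all }y.\tag{10}$$

Let $r\le s$ be proper and $g\in K_r^s$. Then $Pg\in F_r$ and $|Pg|\le1$. For $p\le s$ we have $|Pg|_p=|g|_p$. For proper $p>s$, both blocks of level $p$ lie in $F_s$, so $|Pg|_p\le|e|_p$. Hence, for $u>s$, test (6) gives
$$\sum\nolimits'_{r<p\le u}|Pg|_p\le\kappa(s-r)+\kappa(u-s).$$
Thus $Pg\in K_r^M$. We have $(Pg)^\top y=g^\top Py$, and the functionals of levels up to $s$ take the same values at $y$ and $Py$. Therefore $f_r^M(y)\ge f_r^s(Py)$, which proves (10).

*(i)* If the answer contains a cut $L$, its slope is fixed by $P$. So $L(y)=L(Py)\le Q_s(Py)\le Q(y)$ for all $y$. By (3), it remains to show that $Q(x)\le Q_s(x)$.

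For $r\le s$ we have $f_r^M\le f_r^s$, because $K_r^M\subseteq K_r^s$. Now let $u>s$ be proper, and put $\rho=|x_{F_s}|$. At $x$, the maximum over $K_s^s$ equals $\rho$ and the maximum over $K_u^M$ is at most $\rho$. For proper $r>s$, we also have $|\varphi_{j_r}(x)|+|\varphi_{i_r}(x)|\le\rho|e|_r$. Therefore
$$f_u^M(x)-f_s^s(x)\le-(\omega_s-\omega_u)\rho+\omega_s\big(\varphi_{j_s}(x)-\varphi_{i_s}(x)\big)+2\rho\sum_{s<r\le u}\omega_r|e|_r.$$
The middle term is nonpositive by assumption. By (9), the last term is at most $(\omega_s-\omega_u)\rho/6$. Hence $f_u^M(x)\le f_s^s(x)$, as required.

*(ii)* Here $P\hat y=\hat y$, and $\varphi_{i_r}(\hat y)\le0$ for all $r$ because $\hat y\in Y$. By (10),
$$nQ(\hat y)\ge f_s^s(\hat y)\ge\omega_s\big(|\hat y_{F_s}|-\varphi_{j_s}(\hat y)\big)\ge0.\qquad∎$$

### A.7. Proof of Proposition 6

Fix a query and any sequence of $s-1$ ordered index pairs. For indices $j,i$, write $j\succ i$ if taking $(j,i)$ as level $s$ makes that level proper and the canonical answer satisfies $\varphi_j(x)>\varphi_i(x)$.

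This relation does not depend on the labeling. Exchanging $j$ and $i$ leaves the surrogate, and hence $x$, unchanged. So $j\succ i$ and $i\succ j$ cannot both hold, and at most $I^2/2$ ordered pairs are related.

Draw the labeling with $I/2$ independent fair coins. Let $\Phi$ be the fraction of the $I^2/4$ good–bad pairs $(j,i)$ with $j\succ i$. Related indices lie in different blocks, so their labels are independent. Hence $\mathbb E\Phi\le1/2$.

Flipping one coin replaces one good index and one bad index, and so changes $\Phi$ by at most $4/I$. The bounded differences inequality (McDiarmid 1989) gives
$$\Pr(\Phi>0.6)\le\exp\Big(-\frac{2(0.1)^2}{(I/2)(4/I)^2}\Big)=e^{-I/400}\le e^{-2b}.$$

There are at most $2^bI^{2M}$ choices of query and sequence. Also $2M\ln I\le R\ln(802b)/50\le n/400\le b/400$. By a union bound, with probability at least $1-e^{-b}$ we have $\Phi\le0.6$ for all of them.

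Finally, given any earlier levels, level $s$ is improper with probability at most $(4M+1)/R\le0.05$. This leaves probability at least $1-0.6-0.05=0.35$. ∎

### A.8. Proof of Proposition 7

We combine two classical devices: cyclic shifts and the two-crossing argument of Hoffmann-Jørgensen. Let $S_l=X_1+\dots+X_l$.

Among the $l$ cyclic shifts of $(X_1-100,\dots,X_l-100)$, at most one has a positive total and only nonpositive proper partial sums. Otherwise the cycle would split into two arcs with nonpositive sums. Hence
$$l\Pr(D=l)\le\Pr(S_l>100l).$$

Suppose that $S_l>100l$ and that $X_1,\dots,X_l\le33l$. Since $\mathbb EX_1\le1$, the centered walk $S_r-r\,\mathbb EX_1$ ends above $99l$. When it first exceeds $33l$ it is at most $66l$, so it must then rise by more than $33l$ again.

By Kolmogorov's inequality, a rise of $33l$ within $l$ steps has probability at most $1/(1089l)$. The strong Markov property gives
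$$\Pr(S_l>100l)\le l\Pr(X_1>33l)+(1089l)^{-2}.$$
Summing over $l$ and using $\sum_{1\le l<a}l\le a^2$, we obtain $\mathbb ED\le1/1089+2/1089^2<1/1000$. ∎

### A.9. Proof of Proposition 8

Condition on levels $1,\dots,u-1$. They determine the query or output produced in Step 1.

For a query, Proposition 6 gives a push with probability at least $0.35$. For an output $\hat y$, consider two blocks of $F_{u-1}$ on which $\hat y$ has the largest norms. If level $u$ is proper and $j_u$ lies in neither of them, then at least one of them remains in $F_u$, and so $\varphi_{j_u}(\hat y)\le|\hat y_{F_u}|$. A push therefore occurs with probability at least $0.95-2/R\ge0.35$.

By the Azuma–Hoeffding inequality, there are fewer than $M/4$ pushes with probability at most $e^{-M/50}\le e^{-2}$.

Suppose $(s,e)$ is pushed. Given levels $1,\dots,s$, the variables $\frac12\sqrt R\,|e|_r$ for $r>s$ are independent and identically distributed. Their second moment is at most 1, because the squared norm of $e$ on a uniform block has mean $1/R$.

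Let $D_s=u-s$ for the first $u$ that violates (6). Let $D_s=0$ if there is no such $u$, or if nothing is pushed at level $s$. Since $\frac12\sqrt R\,\kappa=100$, Proposition 7 gives $\mathbb ED_s\le1/1000$.

The entry pushed at level $s$ is the lowest deleted entry in at most one rollback, which removes at most $D_s+1\le2D_s$ entries. The expected number of deletions is thus at most $M/500$. By Markov's inequality, more than $M/8$ deletions occur with probability at most $0.016$.

The final height is therefore at least $M/4-M/8$ with probability at least $1-e^{-2}-0.016>4/5$. ∎

### A.10. Proof of Theorem 1(b)

Suppose an algorithm uses at most $q$ queries, where $q+1\le M/8$. Draw the levels independently of its seed and run Procedure 2.

The creation and deletion of the entry in position $p$ do not depend on the entries above it. Hence the $p$th entry of the final stack, for $p\le q$, is determined by the levels and the first $p$ queries of the surviving run. We can therefore define an oracle, depending on the levels but not on the seed, that replies to the $p$th query with that entry's answer. If the entry does not exist, it gives any valid answer. By Proposition 5(i), all its replies are valid for $Q$.

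By Proposition 8, with probability at least $4/5$ the final stack has an entry in position $q+1$. In that case the actual run follows the stack, and Proposition 5(ii) gives $Q(\hat y)\ge0$ for its output. Averaging over the levels, there is one fixed instance on which this holds with probability at least $4/5$ over the seed. For that instance, $\min_YQ\le-3\varepsilon$ by Proposition 4.

It remains to make the instance piecewise linear. There are finitely many canonical cuts, because $\mathcal F$ and the set of surrogates are finite. Let $\tilde Q$ be the maximum of those canonical cuts that are minorants of $Q$, together with finitely many tangents of $Q$ chosen so that $\tilde Q\ge Q-\varepsilon$ on the box.

Then $\tilde Q$ is convex and piecewise linear, satisfies (2), and is at most $Q$. By (3), all answers on the final stack remain valid for $\tilde Q$. With probability at least $4/5$,
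$$\tilde Q(\hat y)\ge-\varepsilon\ge\min_Y\tilde Q+2\varepsilon.$$
So the algorithm does not solve (1). Every algorithm that does must have $q>M/8-1$, which is the claimed bound. ∎

### A.11. Proof of Corollary 1

Apart from the piecewise linear approximation, which is not needed here, the size of $\mathcal F$ enters only in the union bound of Section A.7. That argument requires only that, for each sequence of earlier levels, the queries induce at most $2^b$ distinct relations $\succ$.

Choose each canonical answer so that its projection has the least Euclidean norm among all projections. Fix the earlier levels, a pair $(j,i)$ and $p$. The condition $j\succ i$ is then a first-order formula over the reals in the entries of $A$ and $z$. It has a bounded number of quantifier blocks, and $n^{O_d(1)}$ variables and polynomials of bounded degree. These bounds do not depend on $b$.

By quantifier elimination (Basu et al. 2006, Chapter 14), the condition is determined by the signs of at most $2^{n^{O_d(1)}}$ polynomials of degree at most $2^{n^{O_d(1)}}$. A set of $h$ polynomials of degree at most $\Delta$ in $v$ variables has at most $(2h\Delta)^{O(v)}$ sign patterns (ibid., Chapter 7).

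Taking all $I^2\le(802b)^2$ pairs together, the number of relations is at most $\exp(n^{O_d(1)}\ln b)$. This is at most $2^b$ when $b$ is a sufficiently large fixed power of $n$. The rest of the proof of Theorem 1(b) applies unchanged. ∎
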